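# The Resource Augmentation Threshold for Vector Bin Packing in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $d$-dimensional vector bin packing, for fixed $d\ge2$, when the algorithm may use slightly larger bins than the optimum. Bansal, Eliáš and Khan showed that any constant augmentation in $d-1$ dimensions gives an asymptotic approximation scheme. We ask how small the augmentation can be, and find that the critical amount is $\mathrm{Opt}^{-1/(d-1)}$.

With bins of size $1+\mathrm{Opt}^{-a}$ and $a<1/(d-1)$, a polynomial time algorithm uses $\mathrm{Opt}+o(\mathrm{Opt})$ bins, even if one dimension is not augmented. For $a>1/(d-1)$, some ratio $1+c_0>1$ is NP-hard to achieve, even if all dimensions are augmented. Under the Exponential Time Hypothesis we locate the threshold up to a polylogarithmic factor. Unless NP = RP, the same exponent determines how much random multiplicative noise permits an approximation scheme without augmentation. Finally, for $a\le1$ and large $ad$, we give a randomized algorithm with asymptotic ratio $\frac12\ln(ad)+2$, and show that ratio $\frac12\ln(ad)-O(\ln\ln(ad))$ is NP-hard.

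## 1 Introduction

An instance $I$ of $d$-dimensional vector bin packing ($d$-VP) consists of $n$ items, each a vector in $[0,1]^d$. A set of items fits in a unit bin if its sum is at most 1 in every dimension. We write $\mathrm{Opt}=\mathrm{Opt}(I)$ for the least number of unit bins that hold all items. An algorithm has *asymptotic ratio* $\rho$ if it uses $\rho\,\mathrm{Opt}+o(\mathrm{Opt})$ bins. Throughout, $d\ge2$ is fixed.

Under *resource augmentation*, the algorithm's bins have capacity $1+\delta$, while $\mathrm{Opt}$ still refers to unit bins. Every constant $\delta>0$ permits an asymptotic approximation scheme (APTAS), whereas for $\delta=0$ the best ratio grows like $\log d$. This paper is about the range in between:

*How quickly may the augmentation tend to zero as the instance grows, and what happens once it is too small?*

**Previous Results:** For $d=1$, Fernandez de la Vega and Lueker [10] gave an APTAS. Karmarkar and Karp [14] obtained additive error $O(\log^2\mathrm{Opt})$, which Hoberg and Rothvoss [11] reduced to $O(\log \mathrm{Opt})$.

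For $d\ge2$ there is no APTAS unless P = NP, by a reduction of Woeginger [24] that was corrected by Ray [20]. Bansal, Caprara and Sviridenko [2] achieved ratio $1+\ln d+\varepsilon$ with their Round & Approx framework. Kulik, Mnich and Shachnai [16] improved this slightly, and reached $4/3+\varepsilon$ for $d=2$. Sandeep [22] proved a lower bound of $\Omega(\log d)$.

With constant augmentation in all dimensions, Chekuri and Khanna [8] pack into $\mathrm{Opt}$ bins. The faster scheme of [4] stays polynomial until $1/\delta$ is a small power of $\log n$. Bansal, Eliáš and Khan [3, Theorem 1.4] showed that an APTAS needs constant augmentation in only $d-1$ dimensions. That theorem is our starting point. (The flaw in [3] reported in [16] concerns a different part of that paper.)

On the negative side, the reduction of [20] tolerates augmentation of order $\mathrm{Opt}^{-4}$, an exponent that does not reflect the dimension. Karger and Onak [13] gave approximation schemes without augmentation for inputs perturbed by noise of fixed magnitude.

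**Our Results and Techniques.** Our main theorem allows a different augmentation in each dimension.

**Theorem 1.1.** *There is an absolute constant $c_0>0$ with the following property. Fix exponents $0\le a_1\le\dots\le a_d$, each rational or $\infty$. Give the algorithm bins of capacity $1+\mathrm{Opt}^{-a_\ell}$ in dimension $\ell$, where $a_\ell=\infty$ means capacity 1. Let $s=a_1+\dots+a_{d-1}$.*

1. *If $s<1$, a polynomial time algorithm uses $\mathrm{Opt}+O(\mathrm{Opt}^{s}\log^2\mathrm{Opt})$ bins.*
2. *If $s>1$, no polynomial time algorithm has asymptotic ratio $1+c_0$, unless P = NP.*

So what matters is the product of the $d-1$ largest augmentations, compared with $1/\mathrm{Opt}$. For equal exponents the threshold is $1/(d-1)$. Part 1 follows from a purely additive guarantee.

**Theorem 1.2.** *Given $I$ and rationals $\delta_1,\dots,\delta_{d-1}\in(0,1]$, let $A=1/(\delta_1\cdots\delta_{d-1})$. In deterministic polynomial time one can pack $I$ into $\mathrm{Opt}+O(A\log^2\mathrm{Opt})$ bins of capacity $(1+\delta_1,\dots,1+\delta_{d-1},1)$.*

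For constant augmentation this replaces the $O(\varepsilon\,\mathrm{Opt})$ extra bins of [3] by $O(\log^2\mathrm{Opt})$. The algorithm combines known tools: a rounding that splits the items into chains, as in [3, 7], and the iteration of [14]. Our main point is that its dependence on $A$ is essentially optimal. Under the Exponential Time Hypothesis (ETH), it is optimal up to logarithmic factors.

**Theorem 1.3.** *Assume ETH. There is a constant $b=b(d)$ such that no polynomial time algorithm has asymptotic ratio $1+c_0$ with augmentation $(\mathrm{Opt}\cdot\log^b\mathrm{Opt})^{-1/(d-1)}$ in all dimensions.*

In contrast, Theorem 1.2 gives asymptotic ratio 1 with augmentation $(\mathrm{Opt}/\log^3\mathrm{Opt})^{-1/(d-1)}$.

The lower bounds place many copies of a hard instance side by side and use labels to keep them from interacting. Progression-free sets in the style of Behrend [5] are a familiar source of such labels [1, 12], but they are too sparse for Theorem 1.3. We construct labels that lose only a polylogarithmic factor.

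The threshold also matters for unit bins. For $0<\sigma\le1/2$, the *$\sigma$-perturbation* $\tilde I$ of $I$ multiplies each entry by an independent uniform factor from $[1-\sigma,1]$. Algorithms read the digits of the perturbed entries on demand.

**Theorem 1.4.** *A polynomial time algorithm packs $\tilde I$ into unit bins, and their expected number is at most*
$$\mathbb E\,\mathrm{Opt}(\tilde I)+O\big((\mathrm{Opt}(I)/\sigma)^{1-1/d}\log^2\mathrm{Opt}(I)\big).$$
*For $\sigma=\mathrm{Opt}(I)^{-a}$ with fixed rational $0<a<1/(d-1)$, this is expected asymptotic ratio 1. For $a>1/(d-1)$, no polynomial time algorithm has expected asymptotic ratio $1+c_0$, unless NP = RP.*

Finally, we describe how the ratio grows past the threshold.

**Theorem 1.5.** *Fix a rational $a\in(0,1]$, and allow capacity $1+\mathrm{Opt}^{-a}$ in all dimensions. Let $h=\lceil1/a\rceil$, and let $k$ be the least positive integer with $(h+1)\binom{k+1}2>d$.*

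1. *For every fixed $\varepsilon>0$, a randomized polynomial time algorithm has expected asymptotic ratio $1+\ln k+\varepsilon$.*
2. *There are absolute constants $c_1,c_2$ such that, if $ad\ge c_1$, no polynomial time algorithm has asymptotic ratio $\frac12\ln(ad)-c_2\ln\ln(ad)$, unless P = NP.*

Since $k\le\lceil\sqrt{2ad}\,\rceil$, we have $1+\ln k<\frac12\ln(ad)+2$ whenever $ad\ge1$. For $a\le3/d$ the ratio is at most $1+\ln2+\varepsilon$, however large $d$ is.

**Organization of the paper.** Section 2 collects the tools, and Section 3 explains the ideas. Section 4 gives the algorithms for Theorems 1.1, 1.2 and 1.4. Section 5 proves the matching lower bounds, and Section 6 proves Theorem 1.5.

## 2 Preliminaries

Items are nonzero, $v^\ell$ is the $\ell$-th entry of $v$, and vectors are compared coordinatewise. For $\delta\in[0,1]^d$, a *$\delta$-bin* has capacity $1+\delta_\ell$ in dimension $\ell$, and $\mathrm{Opt}_\delta$ is the optimum for such bins. A scalar $\delta$ stands for $(\delta,\dots,\delta)$. Unless called absolute, constants may depend on $d$, the exponents and $\varepsilon$. Inside $O(\cdot)$, $\log z$ means $\log_2(2+z)$.

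**Mass:** The *mass* $w(v)$ is the least power of two that is at least $\|v\|_\infty$. The mass of a set is the sum of the masses of its items. We use two facts.

- **(M1)** A unit bin holds mass at most $2d$, and a $\delta$-bin at most $4d$. Indeed, $w(v)\le2\sum_\ell v^\ell$.
- **(M2)** Any set $S$ can be packed into $\lceil w(S)\rceil$ unit bins. Take the items by decreasing mass and fill each bin to mass exactly 1.

Thus $\bar m=\lceil w(I)\rceil$ is a computable estimate with $\mathrm{Opt}\le\bar m\le2d\,\mathrm{Opt}$.

**Grid rounding:** Suppose $\delta_\ell>0$, and let $\tau_\ell$ be the largest power of two that is at most $\delta_\ell/(2d)$. To *grid round* dimension $\ell$ is to round each $v^\ell$ up to a multiple of $\tau_\ell w(v)$. This preserves masses and leaves $O(1/\delta_\ell)$ possible values of $v^\ell/w(v)$. By (M1), it raises the load of a unit bin by at most $\delta_\ell$.

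**Configuration LP:** A *configuration* of an instance $J$ is a multiset of its vectors that fits in a $\delta$-bin. Let $\mathrm{LP}(J)$ be the least total weight of configurations that cover each distinct vector at least as often as it occurs in $J$. The following facts are standard.

- $\mathrm{LP}(J)\le\mathrm{Opt}_\delta(J)$.
- If $J$ has $t$ distinct vectors, any solution can be efficiently reduced to support size at most $t$ without increasing its value.
- If the items of $J'$ are dominated by distinct items of $J$, then $\mathrm{LP}(J')\le\mathrm{LP}(J)$.

**Linear grouping [10]:** Take items that differ in only one coordinate and sort them in decreasing order. Cut the list into groups of equal cardinality, of which the last may be shorter. Round each item up to the first item of its group. The rounded items outside the first group are then dominated by distinct original items.

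**Hard problems:** In 3-dimensional matching (3DM) we are given disjoint sets $X,Y,Z$ of size $q$ and triples $\mathcal T\subseteq X\times Y\times Z$. Let $\nu$ be the largest number of disjoint triples.

**Theorem 2.1** (Petrank [18]). *There are absolute constants $\gamma,\Gamma>0$ such that, for instances with $q\le|\mathcal T|\le\Gamma q$, it is NP-hard to distinguish $\nu=q$ from $\nu\le(1-\gamma)q$.*

In Label Cover we are given a bipartite graph on $U\cup V$ with a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ on each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$.

**Theorem 2.2** (PCP theorem and [21]; see [22, Theorem 2.7]). *There is an absolute constant $c$ such that the following holds for every fixed $\xi\in(0,1/2]$. On biregular instances with degrees and alphabet sizes at most $\xi^{-c}$, it is NP-hard to decide whether all edges can be satisfied or at most a $\xi$ fraction can.*

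## 3 Overview and Roadmap

Augmentation $\delta$ lets us move the items to a grid of side about $1/\delta$. Each line of this grid is a chain, and linear grouping handles a chain at a small additive cost. There are about $\delta^{-(d-1)}$ parallel lines, which explains the exponent.

For the lower bound we need to waste a bin on a substantial fraction of these lines. We take a small 3DM instance, in which a full bin consists of a triple and its three elements, and make many copies of it. In the copy with label $p\in\mathbb Z^d$, the elements are shifted by $2\delta p$ and the triples by $-6\delta p$. A full bin can mix copies only if $p_1+p_2+p_3\le3p$. We therefore want almost $\delta^{-(d-1)}$ labels for which this inequality has only trivial solutions.

For $d=2$, labels on a line of negative slope would have to avoid three-term progressions. By the theorem of Kelley and Meka [15], this costs more than any polylogarithmic factor. We instead bend the line, using Behrend's sum of squared digits as a displacement. If the digit ranges grow doubly exponentially, the displacement stays small and only $O(\log\log(1/\delta))$ digits are needed.

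Past the threshold, we can afford a fine grid in only $h-1$ dimensions, and linear grouping handles one more. We split each optimal bin into $k$ pieces, each of which needs precision in at most $h$ dimensions. Randomized rounding then turns the factor $k$ into $1+\ln k$.

## 4 Packing with Small Augmentation

In Sections 4.1 and 4.2, $\delta=(\delta_1,\dots,\delta_{d-1},0)$ and $A$ is as in Theorem 1.2.

### 4.1 Bundling of tiny items

We first make the number of different masses independent of $n$.

**Lemma 4.1.** *In polynomial time one can compute a power of two $\eta$ with $1/\eta=O(A\cdot\mathrm{Opt})$ and an instance $J$ such that:*

1. *every packing of $J$ yields a packing of $I$ into the same bins;*
2. *every $v\in J$ has $w(v)\ge\eta^2$, and $v^\ell$ is a multiple of $\tau_\ell w(v)$ for $\ell<d$;*
3. *$\mathrm{Opt}_\delta(J)\le\mathrm{Opt}(I)+O(1)$.*

*Proof.* Grid round the first $d-1$ dimensions. Call $(v^\ell/w(v))_{\ell<d}$ the *shape* of $v$, and $v^d/w(v)$ its *density*. There are $A'=\prod_{\ell<d}(1+1/\tau_\ell)=O(A)$ possible shapes, and $A'\ge2$. Let $\eta$ be the largest power of two that is at most $1/(A'\bar m)$.

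Keep the items of mass at least $\eta^2$. For each shape, list the other items by decreasing density and cut the list into maximal runs $R_1,R_2,\dots$ of mass at most $\eta$. Every run but the last has mass more than $\eta-\eta^2$. Replace $R_j$ by the *bundle* $b_j=\eta v/w(v)$, where $v$ is the first item of $R_j$. The bundle has mass $\eta$ and dominates the sum of $R_j$. This gives properties 1 and 2.

For property 3, take an optimal packing of $I$, which after grid rounding fits in $\delta$-bins. Delete the items of each last run. Replace every other $v\in R_j$ by a $w(v)/\eta$ fraction of $b_{j+1}$. This fraction is dominated by $v$, so no load increases.

All but an $\eta$ fraction of each bundle is now placed, apart from the first bundle of each shape. There are at most $2w(I)/\eta$ bundles other than these first ones. Hence the unplaced mass is at most $A'\eta+2\eta w(I)\le2$, and it fits fractionally in two new bins.

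So the LP that assigns bundles to the remaining space of $\mathrm{Opt}+2$ bins is feasible. It has $d(\mathrm{Opt}+2)$ capacity constraints, so a vertex solution splits at most that many bundles. These have total mass at most $2d$, and we pack them by (M2). ∎

### 4.2 Algorithm

A *class* consists of the items of $J$ with a given shape and mass. Its items differ only in the last coordinate.

> **Algorithm 1.** Compute $J$ by Lemma 4.1. While $J$ is nonempty:
>
> 1. In each class, apply linear grouping with groups of mass $8d$. Pack the first groups by (M2). Let $J'$ consist of the other items, rounded.
> 2. Find a solution $z$ of the configuration LP for $J'$, of value at most $\mathrm{LP}(J')+1$, whose support is no larger than the number of distinct vectors.
> 3. Open and fill $\lfloor z_C\rfloor$ bins of each configuration $C$. Replace $J$ by the set $J''$ of unpacked items of $J'$.

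*Proof of Theorem 1.2.* If $A\ge\bar m$, then (M2) suffices. So assume $A<\bar m\le n$. There are $O(A\log\mathrm{Opt})$ classes, and rounding keeps each item in its class. Each execution of step 1 therefore uses $O(A\log\mathrm{Opt})$ bins.

Every group of $J'$ is preceded by a group of mass $8d$, so $J'$ has at most $w(J)/(8d)$ distinct vectors. Let $F=\sum_C(z_C-\lfloor z_C\rfloor)$, so that $F\le w(J)/(8d)$. The fractional parts of $z$ cover $J''$. Together with (M1), this gives
$$\mathrm{LP}(J'')\le F,\qquad w(J'')\le4dF\le w(J)/2.$$
Once $w(J)<8d$, step 1 packs everything. Hence there are $O(\log\mathrm{Opt})$ iterations.

Step 3 opens at most
$$\mathrm{LP}(J')+1-F\le\mathrm{LP}(J)-\mathrm{LP}(J'')+1$$
bins. These bounds telescope to $\mathrm{Opt}+O(\log\mathrm{Opt})$, which proves the guarantee.

It remains to implement step 2. The configuration LP has a fully polynomial approximation scheme whenever the problem of finding a most profitable configuration has one [14, 19]. Here a configuration has at most $4d/\eta^2$ items, and its load in each dimension $\ell<d$ is a multiple of $\tau_\ell\eta^2$. Both $1/\eta$ and $1/\tau_\ell$ are polynomial in $n$.

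Scale the largest profit to 1 and round profits down to multiples of $\varepsilon\eta^2/(4d)$. For each rounded profit and each choice of the first $d-1$ loads, dynamic programming finds the least load in dimension $d$. This is the required scheme, and relative accuracy $1/n$ gives step 2. ∎

Theorem 1.1(1) follows by choosing each $\delta_\ell$ between $\bar m^{-a_\ell}/2$ and $\bar m^{-a_\ell}$.

### 4.3 Perturbed instances

As in [13], the point is that a small shift barely changes the distribution of the noise.

*Proof of the upper bound in Theorem 1.4.* Let $m=\mathrm{Opt}(I)$, and fix a scalar $\delta\le1/2$. For each perturbed item $\tilde v$, compute a rational vector $v'$ with $(1+\delta)\tilde v\le v'\le(1+2\delta)\tilde v$. Items with $\|v'\|_\infty>1$ are set aside and packed by (M2). Pack the other vectors $v'$ by Theorem 1.2 with augmentation $\delta$. The result is a packing of $\tilde I$ into unit bins.

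Multiplying a uniform variable on $[1-\sigma,1]$ by $1+2\delta$ changes its distribution by at most $2\delta/\sigma$ in total variation. We can therefore couple $(1+2\delta)\tilde I$ with a $\sigma$-perturbation $\hat I$ so that each item differs with probability at most $2d\delta/\sigma$.

Items that do not differ are not set aside, and their vectors $v'$ fit in $\mathrm{Opt}(\hat I)$ bins. An item $v$ that differs contributes mass at most $2w(v)$. By (M2), the expected number of bins is at most
$$\mathbb E\,\mathrm{Opt}(\tilde I)+O\big(m\delta/\sigma+\delta^{-(d-1)}\log^2m\big).$$

Try every power of two $\delta\in[1/(4n),1/2]$, as well as the packing (M2), and return the best result. If $\sigma\ge1/m$, one of these values is within a factor 2 of $(\sigma/m)^{1/d}$ and gives the bound. If $\sigma<1/m$, the claimed error term is $\Omega(m)$, so (M2) gives the bound. ∎

## 5 Hardness at the Threshold

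### 5.1 Construction of labels

**Lemma 5.1.** *For every integer $N\ge1$, one can compute in time polynomial in $N$ a set $S\subseteq\{0,\dots,N-1\}$ and a function $g:S\to\mathbb Z$ such that:*

1. *$|S|\ge N/(2+\log_2N)^3$, and $|g(z)|\le6z$ for all $z\in S$;*
2. *if $y_1,y_2,y_3,z\in S$ are not all equal and $y_1+y_2+y_3\le3z$, then $g(y_1)+g(y_2)+g(y_3)>3g(z)$.*

*Proof.* Put $M_0=1$ and $M_{t+1}=8M_t^2$. Then
$$\sum_{t<r}M_t^2=\frac18\sum_{t=1}^rM_t\le M_r/7.\tag{5.1}$$
Let $S$ consist of the numbers $z=\sum_tz_tM_t<N$ with integer digits $0\le z_t<M_t$. By (5.1), the digits of $z$ are unique. Define
$$g(z)=\sum_tz_t^2-6z.$$
Since $0\le\sum_tz_t^2\le z$, we have $|g(z)|\le6z$.

To bound $|S|$, choose $r$ with $M_r\le N<M_{r+1}$. The digits below position $r$ can be chosen in $\prod_{t<r}M_t=M_r/8^r$ ways, and they contribute less than $M_r$. For each such choice, the digit $z_r$ can take at least
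$$\min\{M_r,\lfloor N/M_r\rfloor\}\ge N/(8M_r)$$
values. Hence $|S|\ge N/8^{r+1}$. As $M_r=8^{2^r-1}\le N$, we have $2^{r+1}\le2+\log_2N$. This proves property 1.

For property 2, put $e_t=3z_t-\sum_jy_{j,t}$ and $e=\sum_te_tM_t=3z-\sum_jy_j\ge0$. We claim that
$$\sum_t|e_t|M_t\le3e.\tag{5.2}$$
This is clear if all $e_t$ vanish. Otherwise let $r$ be the last index with $e_r\ne0$. Since $|e_t|\le3M_t$, (5.1) gives $\sum_{t<r}|e_t|M_t\le M_r/2$. So the left side of (5.2) is at most $\frac32|e_r|M_r$, while $e=|e|\ge\frac12|e_r|M_r$. The claim follows.

Expanding the squares gives
$$\sum_jg(y_j)-3g(z)=\sum_{j,t}(y_{j,t}-z_t)^2-2\sum_tz_te_t+6e.$$
By (5.2) and $z_t<M_t$, the last two terms have a nonnegative sum. The first term is positive, because some $y_j$ differs from $z$. ∎

Given $N_1,\dots,N_{d-1}$, let $S_1,\dots,S_{d-1}$ be the corresponding sets. Our set of labels is
$$P=\Big\{\Big(z^1,\dots,z^{d-1},\ \sum_{\ell<d}g(z^\ell)\Big):z^\ell\in S_\ell\Big\}.$$

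**Lemma 5.2.** *If $p_1,p_2,p_3,p\in P$ and $p_1+p_2+p_3\le3p$, then $p_1=p_2=p_3=p$.*

*Proof.* For each $\ell<d$, Lemma 5.1 gives $\sum_jg(p_j^\ell)\ge3g(p^\ell)$, strictly unless the four entries agree. The hypothesis in dimension $d$ forces equality for every $\ell$. ∎

### 5.2 The reduction

Put $c_0=\gamma/(6\Gamma)$, with the constants of Theorem 2.1. The encoding of a single copy below, including its dummy items, follows [20, 24].

**Lemma 5.3.** *Take a 3DM instance as in Theorem 2.1, and let $\lambda=1/(100(4q+1)^6)$. Let $1\ge\delta_1\ge\dots\ge\delta_{d-1}=\delta_d$ be powers of two with $\delta_d\le\lambda/4$, and let $A=1/(\delta_1\cdots\delta_{d-1})$. In time polynomial in $q$ and $A$, one can construct a $d$-VP instance and an integer $m\ge A/(q\log A)^{O(1)}$ such that:*

1. *if $\nu=q$, then $\mathrm{Opt}=m$;*
2. *if $\nu\le(1-\gamma)q$, then $\mathrm{Opt}_\delta\ge(1+2c_0)m$.*

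*Proof.* Give the elements $x_i,y_j,z_k$ the codes
$$(1,0,0,i,0,0),\qquad(0,1,0,0,j,0),\qquad(0,0,1,0,0,k).$$
Give a triple $(x_i,y_j,z_k)\in\mathcal T$ the code $-(1,1,1,i,j,k)$. Four codes, with repetition allowed, sum to zero exactly when they belong to a triple and its three elements.

Read the code of each element or triple $u$ as an integer $c(u)$ in base $4q+1$. The entries of a sum of four codes have absolute value at most $4q$, so the same characterization holds for the integers $c(u)$. Also $\lambda|c(u)|\le0.01$.

Construct $P$ with $N_\ell=\lceil\lambda/(300d\delta_\ell)\rceil$. For $p\in P$ and $\ell<d$ we have $\delta_\ell p^\ell\le\lambda/(300d)$. Since $|p^d|\le6\sum_{\ell<d}p^\ell$ and $\delta_d\le\delta_\ell$, it follows that
$$\delta_\ell|p^\ell|\le\lambda/50\quad\text{for all }\ell\le d.\tag{5.3}$$

Let $\kappa(u)=1$ for elements and $\kappa(u)=-3$ for triples. For each $u$ and each $p\in P$, create a *regular* item whose $\ell$-th entry is
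$$\tfrac14+2\delta_\ell\kappa(u)p^\ell+\lambda c(u)\big(\mathbf 1_{\ell=d-1}-\mathbf 1_{\ell=d}\big).$$
These entries lie in $[0.23,0.27]$. Add $(|\mathcal T|-q)|P|$ *dummy* items with all entries $0.6$. Put $m=|\mathcal T||P|$. The lower bound on $m$ follows from Lemma 5.1.

Dimension $d$ shows that a $\delta$-bin holds at most four regular items. It also shows that a bin with a dummy holds at most one other item, which must be regular.

Suppose four regular items share a $\delta$-bin. By (5.3), their label terms total less than $\lambda/2$ in absolute value in each dimension. If their codes had a nonzero sum, the load in dimension $d-1$ or $d$ would exceed $1+\lambda/2>1+\delta_d$. So they are a triple with some label $p$, and its elements with labels $p_1,p_2,p_3$. Their load in dimension $\ell$ is
$$1+2\delta_\ell(p_1+p_2+p_3-3p)^\ell.$$
Since labels are integral, $p_1+p_2+p_3\le3p$. By Lemma 5.2, the four labels coincide. Conversely, a triple and its elements with a common label fill a unit bin exactly.

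Any packing into $\delta$-bins therefore has at most $\nu|P|$ bins with four items. At least $4q|P|$ regular items lie in bins without a dummy. Hence
$$\mathrm{Opt}_\delta\ge(|\mathcal T|-q)|P|+\frac{(4q-\nu)|P|}3=m+\frac{(q-\nu)|P|}3.$$
As $|\mathcal T|\le\Gamma q$, this proves statement 2. It also shows that $\mathrm{Opt}\ge m$ always.

If $\nu=q$, use a perfect matching for every label, and put each unused triple with a dummy. This gives $m$ unit bins. ∎

### 5.3 Proofs of the lower bounds

In each proof we run the supposed algorithm on the instance of Lemma 5.3. We accept if it returns a packing into fewer than $(1+2c_0)m$ $\delta$-bins. This never happens when $\nu\le(1-\gamma)q$. It remains to show that we accept when $\nu=q$ and $q$ is large.

*Proof of Theorem 1.1(2).* Decreasing exponents only helps the algorithm. So we may assume that they are finite and that $a_d=a_{d-1}$, while still $s>1$.

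Let $K=q^D$ for a large constant $D$, and let $\delta_\ell$ be $K^{-a_\ell}$ rounded up to a power of two. Then $A=\Theta(K^s)$. For large $D$ we have $\delta_d\le\lambda/4$ and, because $s>1$, also $m\ge K$.

If $\nu=q$, then $\mathrm{Opt}^{-a_\ell}=m^{-a_\ell}\le\delta_\ell$. So an algorithm of asymptotic ratio $1+c_0$ makes us accept. The whole procedure takes polynomial time. ∎

*Proof of Theorem 1.3.* The reduction behind Theorem 2.1 is polynomial. So ETH gives a rational $\beta>0$ for which that problem has no algorithm with running time $2^{O(q^\beta)}$.

Set every $\delta_\ell=2^{-\lceil q^\beta\rceil}$. Then $q=(\log A)^{O(1)}$, and hence $m\log^bm\ge A$ for a suitable constant $b$. If $\nu=q$, the permitted augmentation is at most $A^{-1/(d-1)}=\delta_\ell$, so we accept. The total time is $2^{O(q^\beta)}$, a contradiction. ∎

*Proof of the lower bound in Theorem 1.4.* Use the instance from the proof of Theorem 1.1(2), with all exponents equal to a rational $a'$ strictly between $1/(d-1)$ and $a$. Perturb it with $\sigma=m^{-a}$.

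A packing of $\tilde I$ into unit bins is a packing of $I$ with augmentation at most $2\sigma\le\delta_\ell$. If $\nu=q$, then $\mathrm{Opt}(\tilde I)\le m$, so by Markov's inequality we accept with probability bounded away from zero. Thus NP = RP. ∎

## 6 Approximation Past the Threshold

### 6.1 Algorithm

We prove Theorem 1.5(1). Take a power of two $\delta$ between $\bar m^{-a}/6$ and $\bar m^{-a}/3$, and apply Lemma 4.1 with $\delta_1=\dots=\delta_{d-1}=\delta$. Round the last entries up to multiples of $\tau_1\eta^2/2$. A bin holds at most $4d/\eta^2$ items, so its last load grows by at most $\delta$. Then divide all entries by $1+\delta$.

The resulting instance $J$ has $m:=\mathrm{Opt}(J)\le\mathrm{Opt}(I)+O(1)$. Its entries are multiples of $1/Q$ for an integer $Q$ that is polynomial in $\mathrm{Opt}(I)$. Since $(1+\delta)^2\le1+\mathrm{Opt}(I)^{-a}$, it suffices to pack $J$ into $\delta$-bins, where $\delta$ is now a scalar. Put
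$$T=\delta^{-(h-1)}\log^dQ.$$
Because $(h-1)a<1$, we have $T=o(\mathrm{Opt}(I))$.

We need a partition bound of Bollobás and Scott [6], and include a proof that allows parallel edges.

**Lemma 6.1.** *Let $\mu>0$. If a loopless multigraph has fewer than $\mu\binom{k+1}2$ edges, its vertices can be split into $k$ parts, each spanning fewer than $\mu$ edges.*

*Proof.* We use induction on $k$; the case $k=1$ is immediate. Take a partition into $k$ parts with the fewest edges inside parts. Suppose that some part $V_1$ spans at least $\mu$ edges.

Let $W\subset V_1$ be maximal among subsets spanning fewer than $\mu$ edges. By maximality, at least $\mu$ edges inside $V_1$ meet $W$. By the choice of the partition, each vertex of $W$ sends at least as many edges to each other part as to $V_1$. So at least $k\mu$ edges meet $W$.

Deleting $W$ leaves fewer than $\mu\binom k2$ edges. Use $W$ as one part and apply induction to the rest. ∎

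The next lemma is a subset-obliviousness statement in the sense of [2]. Fix a small $\varepsilon>0$, put $k'=k/(1-\varepsilon)^2+2d\varepsilon$, and write $z^+=\max\{z,0\}$.

**Lemma 6.2.** *The instance $J$ can be partitioned into $O(T)$ types $G$ such that, for every $S\subseteq J$ and $\theta\in[0,1]$,*
$$\mathrm{Opt}_\delta(S)\le\theta k'm+\sum_G\big(w(S\cap G)-\theta w(G)\big)^++O(T).$$

*Proof.* **Splitting.** Consider a bin of an optimal packing. For each dimension, join its two largest items in that dimension by an edge; a bin with one item gets no edges. By Lemma 6.1 with $\mu=h+1$, the bin splits into $k$ *pieces*, each spanning at most $h$ edges.

Call a dimension *tight* for a piece if the piece spans its edge, and *loose* otherwise. In a loose dimension the piece is a single item or misses one of the two largest items of the bin. In either case,
$$\text{load of the piece}+\text{its second largest entry}\le1,\tag{6.1}$$
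where a missing second entry counts as zero.

**Rounding.** In each piece choose one *free* dimension, a tight one if possible, and leave it unchanged. Grid round the other tight dimensions. Their loads stay at most $1+\delta$.

Let $\beta=\varepsilon^2/(16d)$. In each remaining dimension, round the entry $y$ of an item $v$ up to the nearest point of
$$\{w(v)\}\cup\{(1+\beta)^{-i},\ 1-(1+\beta)^{-i}:0\le i\le\lceil\log_{1+\beta}Q\rceil\}.$$
This preserves mass and adds at most $\beta\min\{y,1-y\}$. If the largest entry of the piece in this dimension is $1-r$, the other entries total at most $r$. So the load grows by at most $2\beta r$.

**Thinning.** Delete each item of the piece independently with probability $\varepsilon$, and condition on keeping a given item $v$. A loose dimension can overflow only if its original load exceeds $1-2\beta r$.

In that case $r>0$, and by (6.1) all entries but the largest are below $2\beta r$. The items other than the largest and $v$ total at least $r-4\beta r\ge r/2$. The amount deleted from them has mean $\mu\ge\varepsilon r/2$ and variance at most $2\beta r\mu$. By Chebyshev's inequality, this amount is at least $\mu/2\ge2\beta r$, except with probability at most $8\beta r/\mu\le\varepsilon/d$.

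Thus, with probability at least $(1-\varepsilon)^2$, the item $v$ is kept and the kept items fit in a $\delta$-bin after rounding. Give each fitting outcome a weight equal to its probability divided by $(1-\varepsilon)^2$. This shows that the rounded instance has LP value at most $km/(1-\varepsilon)^2$.

**Grouping.** Classify the items by free dimension, mass, and rounded entries outside the free dimension. There are $O(T)$ classes. In a class of $N$ items, apply linear grouping with groups of $\lceil\varepsilon N\rceil$ items. The first groups have total mass at most $2d\varepsilon m+O(T)$.

The final instance therefore has $O(T)$ distinct vectors and LP value at most $k'm+O(T)$. A *type* consists of all items that were rounded to the same vector; these have equal mass.

Take an optimal LP solution $z$ with support size $O(T)$, and open $\lceil\theta z_C\rceil$ bins of each configuration $C$. They have room for at least $\theta|G|$ items of each type $G$. Pack the remaining items of $S$ by (M2). ∎

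The algorithm is a version of the iterative randomized rounding of [16], and does not need to know the types. Its step 1 takes polynomial time by [2].

> **Algorithm 2.** Put $S_0=J$ and $R=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil$. For $j=0,\dots,R-1$:
>
> 1. Find weights $z_C\ge0$ on nonempty subsets $C\subseteq S_j$ that fit in a $\delta$-bin, with $\sum_{C\ni v}z_C=1$ for all $v\in S_j$ and $\sum_Cz_C\le(1+\varepsilon)\mathrm{Opt}_\delta(S_j)$.
> 2. Open each $C$ independently with probability $\varepsilon z_C$. Let $S_{j+1}$ be the set of uncovered items.
>
> Finally, pack $S_R$ by (M2).

*Proof of Theorem 1.5(1).* An item survives a round with probability at most $e^{-\varepsilon}$. Given $S_j$, the Efron–Stein inequality bounds the variance of $w(S_{j+1}\cap G)$ by
$$\sum_C\varepsilon z_C\,w(C\cap G)^2\le4d\,w(G).$$
Induction on $j$ therefore gives
$$\mathbb E\big(w(S_j\cap G)-e^{-\varepsilon j}w(G)\big)^+\le j\sqrt{4d\,w(G)}.$$
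Sum over the types by Cauchy–Schwarz, and apply Lemma 6.2 with $\theta=e^{-\varepsilon j}$. Since also $\mathrm{Opt}_\delta(S_j)\le m$, we get
$$\mathbb E\,\mathrm{Opt}_\delta(S_j)\le\min\{1,k'e^{-\varepsilon j}\}\,m+O(T+\sqrt{Tm}).$$

Comparison with an integral gives $\varepsilon\sum_{j\ge0}\min\{1,k'e^{-\varepsilon j}\}\le\varepsilon+1+\ln k'$. Moreover, $\mathbb E\,w(S_R)\le2d\varepsilon m$. So the expected number of bins is at most
$$\big((1+\varepsilon)(\varepsilon+1+\ln k')+2d\varepsilon\big)m+o(\mathrm{Opt}(I)).$$
The coefficient of $m$ tends to $1+\ln k$ as $\varepsilon\to0$. ∎

### 6.2 Lower bound

As in [22], we reduce from set cover with bounded sets. Call two distinct elements *adjacent* if they share a set. We need instances in which pairwise adjacent elements always lie in a single set. To obtain them, we modify the partition system reduction of Feige [9], with parameters as in Trevisan [23], so that it avoids short cycles. All constants in this subsection are absolute.

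**Lemma 6.3.** *For every fixed integer $t\ge2$, it is NP-hard to decide whether a set system has a cover by $m$ sets or no cover by $(t-1)m$ sets, where $m$ is part of the input. This holds for systems in which:*

- *each set has at most $K=e^tt^{O(1)}$ elements;*
- *each element lies in at most $f=t^{O(1)}$ sets;*
- *any two or more pairwise adjacent elements lie in a common set.*

*Proof.* Put $\Psi=(t+1)(t+2)$, $\Lambda=2t\Psi$ and $\xi=1/(2\Psi\Lambda)$. Take a Label Cover instance from Theorem 2.2, with degrees and alphabet sizes at most $D=t^{O(1)}$. Put
$$f=D^2,\qquad E=\lceil e^{t+2}f\rceil,\qquad K=2tED,\qquad N=6tf^3K^2.$$
For each $u\in U$ and $\alpha\in\Sigma_U$, create a *cloud* $(u,\alpha)$ of $N$ sets. Put $m=N|U|$.

Each $v\in V$ will receive $EN$ elements. An element at $v$ is specified by a map $\phi$ from $\Sigma_V$ to the neighbors of $v$, together with one set from each cloud $(u,\alpha)$ such that $u$ is a neighbor of $v$ and $\phi(\pi_{uv}(\alpha))=u$. The element belongs to exactly these sets.

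**Completeness.** Given a labeling that satisfies all edges, take the $m$ sets in the clouds of the chosen labels. If $v$ has label $\beta$, an element at $v$ is covered by the chosen cloud of $\phi(\beta)$.

**Choice of elements.** For a family $Z$ of sets, define
$$y_{u\alpha}=\min\Big\{1,\frac{|Z\cap\text{cloud}(u,\alpha)|}{(1-1/t)N}\Big\},\qquad p_{v\beta}=\mathbb E_{u}\min\Big\{1,\sum_{\alpha:\pi_{uv}(\alpha)=\beta}y_{u\alpha}\Big\},$$
where $u$ is a uniform neighbor of $v$. Call $Z$ *thin at $v$* if $\sum_\beta p_{v\beta}\le t+1$ and $\max_\beta p_{v\beta}\le1/(t+2)$. This depends only on the restriction of $Z$ to the at most $fN$ sets at the neighbors of $v$.

We add elements one at a time. To propose an element at $v$, choose $\phi$ uniformly. Then choose its sets in turn, each uniformly from the allowed sets of its cloud. A set is forbidden if either of the following holds:

- it already contains $2tE$ elements at $v$;
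- in the current incidence graph, it is within distance 4 of a set already chosen for this element.

The first rule keeps set sizes at most $K$ and forbids at most $N/(2t)$ sets per cloud. The second forbids at most $3f^3K^2=N/(2t)$ sets. So, conditional on the earlier choices, the set chosen from cloud $(u,\alpha)$ lies in $Z$ with probability at most $y_{u\alpha}$.

The values $\phi(\beta)$ are independent. Hence, if $Z$ is thin at $v$, it fails to cover the proposed element with probability at least
$$\prod_\beta(1-p_{v\beta})\ge\exp\Big(-\frac{t+1}{1-1/(t+2)}\Big)=e^{-t-2}.$$
Consider the thin restrictions that cover all elements at $v$ so far. Some proposal is left uncovered by at least an $e^{-t-2}$ fraction of them. We find it by a search of constant size and add it. After $EN$ steps, at most $2^{fN}e^{-fN}<1$ thin restrictions remain. Therefore a cover is not thin at any $v$.

The second rule ensures that the incidence graph has no cycle of length 4 or 6. So any element adjacent to two elements of a set belongs to that set. This gives the third property in the lemma.

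**Soundness.** Suppose that at most a $\xi$ fraction of the edges can be satisfied, and let $|Z|\le(t-1)m$. Then $Y_u=\sum_\alpha y_{u\alpha}$ has average at most $t$. By biregularity, $\mathbb E_v\sum_\beta p_{v\beta}\le t$.

Label each $v$ by a $\beta$ that maximizes $p_{v\beta}$. Label each $u$ with $Y_u\le\Lambda$ at random, giving $\alpha$ probability at least $y_{u\alpha}/\Lambda$. The other vertices $u$ meet at most a $t/\Lambda$ fraction of the edges. Since the labeling satisfies at most a $\xi$ fraction,
$$\mathbb E_v\max_\beta p_{v\beta}\le t/\Lambda+\Lambda\xi=1/\Psi.$$
So some $v$ has $\sum_\beta p_{v\beta}+\Psi\max_\beta p_{v\beta}\le t+1$. Then $Z$ is thin at $v$, and is not a cover. ∎

*Proof of Theorem 1.5(2).* Take a system from Lemma 6.3, with elements $1,\dots,n$. We may assume that every element lies in some set. By taking disjoint copies, we may also assume that $n$ is large. The elements will be the items.

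Color the elements with $\chi=Kf+1$ colors so that adjacent elements differ. For each color, create a dimension in which the items of that color have size 1 and all others have size 0.

An element has at most $f$ neighbors of each color. So, for colors $c<c'$, we can greedily split color $c$ into $f^2$ parts such that each element of color $c'$ has at most one neighbor in each part.

Each such part defines a *test*. Its *holders* are the elements of the part, and each is tagged with its own number. Its *pointers* are the elements of color $c'$. A pointer is tagged with the number of its neighbor in the part, or with 0 if it has none.

Let $r=\lfloor1/a\rfloor+1$ and $L=\lceil(n+1)^{1/r}\rceil$. For a tag $i$ with digits $i_1,\dots,i_r$ in base $L$, put
$$\psi(i)=\frac1{2rL}\big(i_1,\dots,i_r,-i_1-\dots-i_r\big).$$
Give each test $r+1$ dimensions. In these, a holder with tag $i$ has size $\frac12\mathbf 1+\psi(i)$, a pointer with tag $j$ has size $\frac12\mathbf 1-\psi(j)$, and all other items have size 0. If $i=j$, the two fit exactly. Otherwise $\psi(i)-\psi(j)$ is nonzero and its entries sum to zero, so they overflow some dimension by at least $1/(2rL)$.

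A set of the system contains at most one element of each color. If it contains a holder and a pointer of some test, their tags agree. Thus every set fits in a unit bin.

Conversely, let $\delta<1/(2rL)$. Two items in a $\delta$-bin have different colors and pass the test in which they are holder and pointer, so they are adjacent. Hence every $\delta$-bin lies inside a set. It follows that both $\mathrm{Opt}$ and $\mathrm{Opt}_\delta$ equal the size of a minimum cover.

Since $\mathrm{Opt}\ge n/K$ and $a>1/r$, we have $\mathrm{Opt}^{-a}<1/(2rL)$ for large $n$. So every asymptotic ratio below $t-1$ is NP-hard with this augmentation.

As $r+1\le3/a$, the number of dimensions used is at most
$$\chi+\chi^2f^2(r+1)\le e^{2t}t^{c}/a$$
for an absolute constant $c$. For large $ad$, the choice $t=\lfloor\frac12\ln(ad)-\frac c2\ln\ln(ad)\rfloor$ makes this at most $d$. Padding with zero coordinates completes the proof. ∎

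## 7 Conclusion

We have not settled the boundary case $s=1$ of Theorem 1.1. In particular, we do not know whether 2-VP has an APTAS with bins of size $1+1/\mathrm{Opt}$. The factor $\log^2\mathrm{Opt}$ in Theorem 1.2 might be reduced by the methods of [11]. It cannot be replaced by a constant unless P = NP, since every constant additive error is NP-hard already in one dimension [17]. The gap of order $\ln\ln(ad)$ in Theorem 1.5 also remains open.
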